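# Bootstrap intervals without bootstrap consistency: a sharp coverage bound for arbitrary regression models, with applications to anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap intervals are usually justified by showing that the bootstrap distribution approximates the sampling distribution. For many regression models it does not. In this paper, percentile intervals are shown to need no such approximation. If no single observation is influential, the bootstrap probability of any event is, on the probit scale, asymptotically no more dispersed than a normal variable. The variance of that variable depends only on the resampling scheme: it is $1$ for half-sampling and $e-1$ for Efron's bootstrap. Both constants are sharp, and no smoothness, convergence rate or limit law is assumed.

Consequently, Efron's 99% percentile interval covers the sampling median of the bootstrap median with asymptotic probability at least 95%. The 95% half-sample percentile interval covers the median output of the model with asymptotic probability at least 94.97%, and it agrees with the Wald interval in regular problems. Finally, the bound is applied to prediction intervals for conditional anomaly detection.

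## 1 Introduction

A prediction interval must account for the observation noise and for the error of the fitted model. Kumar and Srivastava [17] proposed to obtain the second part by refitting a black-box regression model on bootstrap samples. Their analysis asserts that the bootstrap reproduces the distribution of the model error for every continuous, consistent model.

That assertion is too strong. The bootstrap is inconsistent for a mean constrained to be non-negative [2], for cube-root estimators [1, 21], and in high-dimensional regression [10]. However, the user of an interval needs coverage, which is a weaker requirement than consistency. This raises two questions: (i) How low can the coverage of a bootstrap interval be for an arbitrary model? (ii) Is there one interval that is valid for irregular models and loses nothing for regular ones?

### 1.1 Previous work

#### 1.1.1 Intervals for irregular estimators

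Classical subsampling [20] requires a limit law, a known or estimated convergence rate, and a choice of subsample size. Modified bootstraps such as [7] are tailored to a class of estimators. Austern and Syrgkanis [3] obtain conservative intervals for statistics that are close to smooth functions with small derivatives. Cavaliere and Georgiev [8] give conditions under which an inconsistent bootstrap still has uniform p-values.

Two methods are closest to this paper. Hartigan [14] showed that estimates from random subsamples give exact intervals for certain location estimators under symmetric noise. The HulC [16] takes the range of estimates from a few disjoint batches. It requires only median unbiasedness, but in regular problems it is wider than the Wald interval by a constant factor.

Over-coverage of percentile intervals has been observed numerically for a cube-root estimator [18], and for their Bayesian counterparts in monotone regression [9].

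#### 1.1.2 Isoperimetry and noise stability

If a function with values in $[0,1]$ is smoothed by Gaussian noise, its probit is Lipschitz [4]. Gaussian isoperimetry then bounds the dispersion of that probit. The main result below is an analogue of this argument for resampling.

The proof borrows three ideas. The first is Bobkov's functional isoperimetric inequality and its proof by induction [5]. The second is to carry cubic error terms through such an induction, as De, Mossel and Neeman [11] did in reproving the Majority is Stablest theorem [19]. The third is to bound the linear part of a low-influence function by the central limit theorem [15].

### 1.2 Contribution

A sharp inequality is proved for the distribution of bootstrap probabilities (Theorem 4.1). It holds for every measurable model and all independent data. Its remainder depends only on the sample size and the largest leave-one-out influence. The resulting coverage guarantees (Theorem 4.2) remain valid when the bootstrap distribution has a random limit or no limit.

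In contrast to [3, 7, 14, 20], no smoothness, special structure, symmetry or rate is required. In contrast to [16], no width is lost in regular problems, at the price of a condition on influences. The bias of the model is not removed, but its effect on coverage is bounded by its effect for a normal estimator.

Section 2 fixes notation, and Section 3 describes the models and the influence condition. Section 4 contains the main theorems and examples. Section 5 treats prediction intervals and anomaly detection, and Section 6 concludes. Three general lemmas are proved in the appendix.

## 2 Preliminaries

The training data $R=(R_1,\dots,R_r)$ are independent random elements of arbitrary measurable spaces. The motivating case is that of iid pairs $R_i=(x_i,y_i)$ with

$$y=\psi(x)+\epsilon, \tag{2.1}$$

where $\epsilon$ is independent of $x$ and has mean $0$ and variance $\sigma^2\in(0,\infty)$. Theorems 4.1 and 4.2 use only independence. Limits are taken as $r\to\infty$. The distributions, the model and the target may all change with $r$.

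### 2.1 Notation

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $z_s=\Phi^{-1}(s)$, with $z_0=-\infty$ and $z_1=\infty$. For a fixed level $\alpha\in(0,1)$, write $z=z_{1-\alpha/2}$. Denote by $\mathbb E_i$ and $\mathrm{Var}_i$ the mean and variance over $R_i$ alone.

The function $G(s)=\varphi(z_s)$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. It satisfies $G''=-1/G$. For $0<\eta\le1/2$,

$$\eta/2\le G(\eta)\le C\eta\sqrt{\log(1/\eta)},\qquad |G(s)-G(s')|\le G(\eta)\ \text{ if }|s-s'|\le\eta. \tag{2.2}$$

Constants $C$ may change from line to line. They depend only on the resampling scheme and on the fixed probability levels in the statement being proved.

### 2.2 Problem statement

The goal is an interval for a real target $\theta$, such as $\psi(x_0)$, which uses the model only by refitting it on resamples. Its coverage should be controlled whenever the model is centered at $\theta$ in the sense of medians.

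## 3 Regression models

### 3.1 Bootstrapping

A resample is described by counts $W=(W_1,\dots,W_r)$, drawn independently of $R$. Two schemes are considered.

- **Subsampling.** Draw $m=\lfloor tr\rfloor$ indices without replacement, for a fixed $t\in(0,1)$, and set $q=1-t$. The case $t=1/2$ is called half-sampling.
- **Efron's bootstrap.** Draw $m=r$ indices with replacement, and set $q=e^{-1}$.

In both cases $\Pr\{W_i=0\}=q+O(1/r)$. Define

$$\kappa=\sqrt{(1-q)/q}.$$

Thus $\kappa=1$ for half-sampling, and $\kappa=\sqrt{e-1}\approx1.311$ for Efron's bootstrap.

A *resampled statistic* is a measurable function of $R$, $W$ and an independent random seed, which does not depend on $R_i$ when $W_i=0$. The model output $T$ may be any real resampled statistic, for example the prediction at $x_0$ after training on the resample.

Write $\Pr^*$ and $\mathbb E^*$ for probability and expectation given $R$. The symbols $\Pr$ and $\mathbb E$ average over everything. Under subsampling of iid data, $T$ has under $\Pr$ the distribution of the model trained on $m$ iid observations.

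### 3.2 Regularity assumption on the model

For a resampled statistic $f$ with values in $[0,1]$, define

$$u=\mathbb E^*f,\qquad u_i=\mathbb E^*[f\mid W_i=0],\qquad \Delta_i=u_i-u,\qquad \delta(f)=\mathbb E\max_i|\Delta_i|+r^{-1/2}.$$

The $\Delta_i$ are jackknife-after-bootstrap influences [12]. Note that $u_i$ does not depend on $R_i$. Fix a deterministic margin $w\ge0$, which may be zero.

**Assumption A.** There are resampled statistics $f^-$ and $f^+$ with

$$1\{T\le\theta\}\le f^-\le1\{T\le\theta+w\},\qquad 1\{T\ge\theta\}\le f^+\le1\{T\ge\theta-w\}, \tag{3.1}$$

such that $\delta_r:=\max\{\delta(f^-),\delta(f^+)\}\to0$.

This plays the role of Lindeberg's condition. To check it, call a resample $W'$ a *neighbor* of $W$ if it arises by replacing all copies of one index with other indices. Replacing the copies of $i$ uniformly at random produces the law of $W$ given $W_i=0$. Hence, with the seed held fixed,

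$$\delta(f)\le\mathbb E\max_{W'}|f(W')-f(W)|+r^{-1/2}, \tag{3.2}$$

where the maximum is over neighbors. Let $L=\max_{W'}|T(W')-T(W)|$. By (3.2), either of the following implies Assumption A.

- **(A1)** $w=0$, and the probability that some neighbor changes the sign of $T-\theta$ tends to zero. Here $f^\pm$ are indicators.
- **(A2)** $w>0$, and $L/w\to0$ in probability. Here $f^\pm$ are linear ramps of width $w$.

### 3.3 Formal problem statement

Let $a_\alpha=\Phi(-\kappa z)$, and define

$$I_\alpha=\big\{y:\ \Pr{}^*\{T\le y+w\}>a_\alpha\ \text{ and }\ \Pr{}^*\{T\ge y-w\}>a_\alpha\big\}.$$

This is the interval between the $a_\alpha$ and $1-a_\alpha$ bootstrap quantiles, widened by $w$. For half-sampling with $w=0$, it is the ordinary percentile interval. The problem is to bound $\Pr\{\theta\notin I_\alpha\}$ over all models that satisfy Assumption A.

## 4 Bootstrap intervals

### 4.1 Distribution of bootstrap probabilities

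The event $\theta\notin I_\alpha$ occurs when one of two bootstrap probabilities is small. The next theorem shows that the probit $z_u$ of such a probability is asymptotically no more dispersed than $N(0,\kappa^2)$.

**THEOREM 4.1.** *Fix a resampling scheme, $0<a<b<1$ and $0<\beta<1$. There is a constant $C$ with the following property. For all independent data and every resampled statistic $f$ with values in $[0,1]$, if $\Pr\{u<b\}\le\beta$, then*

$$\Pr\{u\le a\}\le\Phi\Big(z_\beta-\frac{z_b-z_a}{\kappa}\Big)+C\,\delta(f)^{1/8}.$$

*Proof.* Write $\delta=\delta(f)$, $\eta=\delta^{1/7}$ and $\varepsilon=\delta^{1/8}$. By enlarging $C$, we may assume that $\delta$ is small, and in particular that $\eta\le1/4$. Lemma A.1 gives

$$\sum_i\Delta_i^2\le\kappa^2G(u)^2+C\big(\max_i|\Delta_i|+r^{-1/2}\big),\qquad \sum_i\mathbb E|\Delta_i|^3\le C\delta. \tag{4.1}$$

*Step 1: test functions.* Fix $x\in[z_a,z_b]$. For $s\in[0,1]$, put $v=(x-z_s)/\eta$ and define

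$$\chi_0(s)=\Phi(v),\qquad p(s)=\varphi(v),\qquad \chi=\eta+(1-2\eta)\chi_0,\qquad \lambda=(1+\kappa/\eta)\,p+G(\eta).$$

On $(0,1)$,

$$\chi_0'=-\frac{\varphi(v)}{\eta\,\varphi(z_s)},\qquad \chi_0''=-\frac{(v/\eta+z_s)\,\varphi(v)}{\eta\,\varphi(z_s)^2},\qquad p'=\frac{v\,\varphi(v)}{\eta\,\varphi(z_s)}.$$

Since $z_s=x-\eta v$, we have $\varphi(z_s)^{-2}\le Ce^{v^2/8}$. These derivatives therefore extend continuously to $[0,1]$, and uniformly in $x$,

$$|\chi'|\le C\eta^{-1},\qquad|\chi''|\le C\eta^{-2},\qquad\lambda\ge\eta/2,\qquad|(1/\lambda)'|\le C\eta^{-4}. \tag{4.2}$$

By (2.2), $G(\chi)\le p+G(\eta)$. Also $G(s)|\chi'(s)|\le p(s)/\eta$. Hence

$$G(\chi(s))^2+\kappa^2G(s)^2\chi'(s)^2\le\lambda(s)^2. \tag{4.3}$$

*Step 2: isoperimetry.* Let $g=\chi(u)$, $V_i=\mathrm{Var}_i\,g$ and $D_i=(\chi(u_i)-\chi(u))^2$. Since $u_i$ does not depend on $R_i$,

$$V_i\le\mathbb E_iD_i,\qquad \mathbb E|g-\mathbb E_ig|^3\le8\,\mathbb ED_i^{3/2}.$$

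Moreover $D_i\le C\eta^{-2}\Delta_i^2$. Apply Lemma A.2 and (4.1), followed by the inequality $\sqrt y\le(\lambda+y/\lambda)/2$. This gives

$$G(\mathbb Eg)\le\frac12\,\mathbb E\lambda(u)+\frac12\,\mathbb E\,\frac{G(g)^2+\sum_iV_i}{\lambda(u)}+C\eta^{-5}\delta. \tag{4.4}$$

*Step 3: from replacement to deletion.* The variance $V_i$ involves a fresh copy of $R_i$, whereas (4.1) controls only the deletion of observed points. To connect the two, replace the weight $1/\lambda(u)$ by $1/\lambda(u_i)$, which commutes with $\mathbb E_i$. By (4.2) and the bound $\mathbb E[|\Delta_i|\,\mathbb E_i\Delta_i^2]\le\mathbb E|\Delta_i|^3$,

$$\mathbb E\frac{V_i}{\lambda(u)}\le\mathbb E\frac{D_i}{\lambda(u_i)}+C\eta^{-6}\,\mathbb E|\Delta_i|^3\le\mathbb E\frac{\chi'(u)^2\Delta_i^2}{\lambda(u)}+C\eta^{-6}\,\mathbb E|\Delta_i|^3.$$

The second inequality changes the weight back and uses $D_i\le\chi'(u)^2\Delta_i^2+C\eta^{-3}|\Delta_i|^3$. Summing over $i$ and using (4.1),

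$$\mathbb E\frac{\sum_iV_i}{\lambda(u)}\le\mathbb E\frac{\kappa^2G(u)^2\chi'(u)^2}{\lambda(u)}+C\eta^{-6}\delta.$$

By (4.3) and (4.4), it follows that $G(\mathbb Eg)\le\mathbb E\lambda(u)+C\eta^{-6}\delta$.

*Step 4: integration.* Let $M(x)=\mathbb E\,\Phi((x-z_u)/\eta)$. Then $M$ is non-decreasing, $M'(x)=\mathbb Ep(u)/\eta$, and $|M(x)-\mathbb Eg|\le\eta$. Since $\eta^{-6}\delta=\eta$ and $G(\eta)\le C\varepsilon$, Step 3 and (2.2) give

$$G(M(x))\le(\kappa+\eta)M'(x)+C\varepsilon,\qquad z_a\le x\le z_b. \tag{4.5}$$

Set $x_1=z_a+\varepsilon$ and $x_2=z_b-\varepsilon$. Since $\Phi(-\varepsilon/\eta)\le C\varepsilon$,

$$\Pr\{u\le a\}\le M(x_1)+C\varepsilon,\qquad M(x_2)\le\beta+C\varepsilon.$$

Let $\beta_0=\Phi(z_\beta-(z_b-z_a)/\kappa)$. If $M(x_1)\le\beta_0$, the theorem follows. Otherwise $M$ takes values in $[\beta_0,(1+\beta)/2]$ on $[x_1,x_2]$, and $G$ is bounded below on that range. Then (4.5) gives

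$$(\Phi^{-1}\circ M)'=M'/G(M)\ge1/\kappa-C\varepsilon.$$

Integrating from $x_1$ to $x_2$ yields $M(x_1)\le\beta_0+C\varepsilon$. ∎

Suppose now that $\delta(f)\to0$ and that the law of $u$ converges to $\nu$. Then

$$\nu[0,b]\ge\Phi\Big(z_{\nu[0,a]}+\frac{z_b-z_a}{\kappa}\Big),\qquad 0<a<b<1. \tag{4.6}$$

This is trivial if $\nu[0,b]=1$. Otherwise, apply the theorem with $\beta>\nu[0,b]$ and with $a'\in(a,b)$ in place of $a$, and let $\beta\downarrow\nu[0,b]$ and $a'\downarrow a$.

### 4.2 Coverage of the interval

The interval is computed by Algorithm 1. Unlike the procedure in [17], it does not recenter the bootstrap outputs at the full-sample fit.

> **Algorithm 1** Percentile interval for an arbitrary model
>
> 1. Refit the model on $B$ independent resamples, obtaining $T_1,\dots,T_B$.
> 2. Set $a_\alpha=\Phi(-\kappa z_{1-\alpha/2})$.
> 3. Return the interval between the $a_\alpha$ and $1-a_\alpha$ quantiles of the $T_j$, widened by $w$.

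Monte Carlo sampling changes each bootstrap probability by $O_P(B^{-1/2})$. The limiting coverage bounds for $I_\alpha$ therefore hold for Algorithm 1 whenever $B\to\infty$.

Let $\hat\theta$ be a median of $T$ under $\Pr^*$. Call $\theta$ an *asymptotic median* of $T$ if $\liminf\Pr\{T\le\theta\}\ge1/2$ and $\liminf\Pr\{T\ge\theta\}\ge1/2$.

**THEOREM 4.2.** *Suppose that Assumption A holds.*

*(a) Fix $\beta\in(0,1)$. If $\Pr\{\hat\theta>\theta\}\le\beta$ and $\Pr\{\hat\theta<\theta\}\le1-\beta$, then*

$$\Pr\{\theta\notin I_\alpha\}\le\Phi(z_\beta-z)+\Phi(-z_\beta-z)+C\delta_r^{1/8}.$$

*In particular, if $\theta$ is a median of $\hat\theta$, the coverage is at least $1-\alpha-C\delta_r^{1/8}$.*

*(b) If $\kappa\ge1$ and $\theta$ is an asymptotic median of $T$, then*

$$\limsup\Pr\{\theta\notin I_\alpha\}\le\frac{\alpha}{1-\alpha}.$$

*For $\alpha=0.05$, the bound improves to $0.0503$.*

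*(c) Under half-sampling, if $\theta$ is an asymptotic median of $T$, then for every fixed $B$,*

$$\liminf\Pr\Big\{\min_{j\le B}T_j-w\le\theta\le\max_{j\le B}T_j+w\Big\}\ge1-\frac2{B+1}.$$

*Proof.* Let $u^\pm=\mathbb E^*f^\pm$. By (3.1), $\theta\notin I_\alpha$ implies that $u^-\le a_\alpha$ or $u^+\le a_\alpha$.

(a) If $u^-<1/2$, then $\hat\theta>\theta$. If $u^+<1/2$, then $\hat\theta<\theta$. Apply Theorem 4.1 to $f^-$ and to $f^+$, with $a=a_\alpha$ and $b=1/2$.

(b) Pass to a subsequence along which $u^\pm$ have limit laws $\nu^\pm$. These laws satisfy (4.6) and have mean at least $1/2$. The upper limit of the miscoverage is at most $\nu^-[0,a_\alpha]+\nu^+[0,a_\alpha]$. Apply Lemma A.3(i).

(c) The miscoverage is at most $\mathbb E(1-u^-)^B+\mathbb E(1-u^+)^B$. Pass to a subsequence in the same way and apply Lemma A.3(ii). ∎

The main term in (a) is exactly the miscoverage of the Wald interval for a normal estimator with the same median bias. Table 1 lists some numerical consequences.

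| Interval | Target | Asymptotic coverage at least |
|---|---|---|
| Efron, 95% percentile | median of $\hat\theta$ | 86.5% |
| Efron, 99% percentile | median of $\hat\theta$ | 95.0% |
| Half-sample, 95% percentile | median of $\hat\theta$ | 95% |
| Half-sample, 95% percentile | median of $T$ | 94.97% |
| Range of 39 half-sample fits | median of $T$ | 95% |

Table 1: Guarantees for every model that satisfies Assumption A.

#### 4.2.1 Length

By Markov's inequality, for every $x>0$,

$$\Pr\big\{I_\alpha\not\subset[\theta-x-w,\ \theta+x+w]\big\}\le\Pr\{|T-\theta|>x\}/a_\alpha.$$

Consider subsampling of iid data. If the model has mean square error $O(r^{-2\gamma})$, as assumed in [17], the length is therefore at most $2w+O_P(r^{-\gamma})$. The exponent $\gamma$ need not be known.

Next, suppose that the model is asymptotically linear:

$$T=\theta+\frac1m\sum_iW_i\,\ell(R_i)+o_P(\sigma_\ell/\sqrt r).$$

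Here $\ell$ may depend on $r$, has mean $0$ and variance $\sigma_\ell^2$, and satisfies Lindeberg's condition. By the finite-population central limit theorem, as in [23], $T$ is asymptotically normal under $\Pr^*$ with variance $\sigma_\ell^2/(\kappa^2r)$. For $w=0$, the endpoints of $I_\alpha$ are then

$$\theta+\frac1r\sum_i\ell(R_i)\pm\frac{z\sigma_\ell}{\sqrt r}+o_P(\sigma_\ell/\sqrt r).$$

This is the Wald interval based on all $r$ observations.

### 4.3 Examples

#### 4.3.1 The constants are sharp

Let the $R_i$ be standard normal and let $\theta=0$. Let $T$ be the average of the distinct observations in the resample, and let $n'$ be their number. Then $n'/r\to1-q$ in probability.

Given $W$, the sum of these observations is $N(0,n')$. A neighbor changes the sum by at most $(1+\max_iW_i)\max_i|R_i|=o_P(\sqrt r)$, so (A1) holds.

Given $n'$, the distinct indices form a simple random sample. The finite-population central limit theorem gives

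$$\Pr{}^*\{T\le0\}=\Phi\Big(-\kappa\,r^{-1/2}\sum_iR_i\Big)+o_P(1).$$

Thus equality holds in (4.6), and the limiting coverage of $I_\alpha$ is exactly $1-\alpha$. The constant $\kappa$ cannot be lowered for either scheme. The bound in Theorem 4.2(c) is also attained.

#### 4.3.2 The influence condition cannot be dropped

Let $T$ be the maximum of a half-sample of iid uniform variables, let $\theta$ be its median, and take $w=0$. With probability tending to $1/4$, all $r$ observations lie below $\theta$. Every percentile interval then misses $\theta$, whatever its nominal level.

#### 4.3.3 Stable models

Under subsampling, $k$-nearest neighbor regression with bounded outputs has $L=O(1/k)$. Support vector regression with a bounded kernel, no offset and regularization parameter $\lambda_r$ has $L=O(1/(r\lambda_r))$ [6]. By (A2), any margin of larger order is sufficient, for every input distribution and in every dimension.

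#### 4.3.4 Isotonic regression with an unknown rate

In (2.1), let $x$ be real, with a density that is continuous and positive at $x_0$. Let the noise have all moments finite. Let $\psi$ be bounded and non-decreasing, put $\theta=\psi(x_0)$, and suppose that

$$\psi(x)-\theta\sim c\,\mathrm{sgn}(x-x_0)\,|x-x_0|^p\qquad(x\to x_0)$$

for unknown $c,p>0$. On a half-sample, take the isotonic fit $T=\max_{s\le x_0}\min_{s'>x_0}\bar y_{[s,s']}$. Here $s$ and $s'$ range over the sampled inputs, and $\bar y_{[s,s']}$ is the average output on $[s,s']$. Then $T-\theta$ has the sign of $A_--A_+$, where, with sums over the half-sample,

$$A_-=\max_s\sum_{s\le x_i\le x_0}(y_i-\theta),\qquad A_+=\max_{s'}\sum_{x_0<x_i\le s'}(\theta-y_i).$$

The standard local limit for isotonic regression (see [22]) applies. Donsker's theorem handles distances of order $m^{-1/(2p+1)}$ from $x_0$, and Kolmogorov's inequality on dyadic blocks discards larger distances. Hence $m^{-p/(2p+1)}(A_-,A_+)$ converges to two independent copies of $\sup_{s\ge0}(c_1\mathbb B(s)-c_2s^{p+1})$, where $\mathbb B$ is Brownian motion and $c_1,c_2>0$. This supremum has a continuous distribution, so $\theta$ is an asymptotic median of $T$.

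A neighbor changes $A_\pm$ by at most a constant times $\max_i|y_i-\theta|=o_P(m^{p/(2p+1)})$. So (A1) holds. The plain 95% half-sample percentile interval therefore covers $\psi(x_0)$ with asymptotic probability at least 94.97%. Its length is $O_P(r^{-p/(2p+1)})$, and neither $p$, $c$ nor $\sigma$ is estimated.

## 5 Application to anomaly detection

In [17], evidence is aggregated over many readings from one aircraft. Let $\bar y$ be the average of $k$ new outputs at given inputs. Let $\theta$ and $T$ be the averages of $\psi$ and of the refitted model over the same inputs. Under (2.1),

$$\bar y=\theta+\tau\xi,\qquad\tau=\sigma/\sqrt k,$$

where $\xi$ is independent of the training data. The variable $\xi$ is asymptotically standard normal if $k\to\infty$, or for any $k$ if the noise is normal. Averaging reduces the noise, so the model error can be the dominant part of the prediction error.

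Algorithm 2 convolves the two sources of error, following [17].

> **Algorithm 2** Conditional anomaly detection
>
> 1. Obtain an estimate $\hat\tau$ of $\tau$.
> 2. Convolve the half-sample distribution of $T$ with $N(0,\hat\tau^2)$.
> 3. Let $J_\alpha$ be the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of the result.
> 4. Declare an anomaly if $\bar y\notin J_\alpha$.

**THEOREM 5.1.** *Let $r$ be even and let $\xi\Rightarrow N(0,1)$. Suppose that $\hat\tau/\tau\to1$ and $L/\tau\to0$ in probability. Suppose also that, for an independent standard normal $N$,*

$$\Pr\{T-\theta\le\sqrt2\,\tau N\}\to1/2. \tag{5.1}$$

*Then $\limsup\Pr\{\bar y\notin J_\alpha\}\le\alpha/(1-\alpha)$. For $\alpha=0.05$, the bound improves to $0.0503$.*

Condition (5.1) holds if the laws of $T-\theta$ and $\theta-T$ merge in Kolmogorov distance, however large the model error is relative to $\tau$.

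*Proof.* Let $\hat u=\mathbb E^*\Phi((\bar y-T)/\hat\tau)$. An alarm requires $\hat u\le\alpha/2$ or $1-\hat u\le\alpha/2$. Replace $\hat\tau$ by $\tau$, and replace $\xi$ by a standard normal variable coupled to it. This changes $\hat u$ by $o_P(1)$.

Attach independent standard normal marks $\xi_i$ to the observations, and realize $\xi$ as $r^{-1/2}\sum_i\xi_i$. Set $\zeta_W=r^{-1/2}\sum_i(2W_i-1)\xi_i$ and

$$f=1\{T-\theta\le\tau(\xi+\zeta_W)\}.$$

Since $\xi+\zeta_W=2r^{-1/2}\sum_iW_i\xi_i$, the function $f$ is a resampled statistic of the marked data.

The variable $\xi+\zeta_W$ is $N(0,2)$ and independent of $T$. Hence $\mathbb Ef\to1/2$ by (5.1). A neighbor can change $f$ only if this variable lies within $L/\tau+4r^{-1/2}\max_i|\xi_i|=o_P(1)$ of $(T-\theta)/\tau$. By (3.2), $\delta(f)\to0$.

The Gaussian family $(\zeta_W)$ has unit variances and is independent of $(R,\xi)$. So $u=\mathbb E^*f$ satisfies $\mathbb E[u\mid R,\xi]=\hat u$. For independent half-samples $W$ and $W'$, the correlation $\rho$ of $\zeta_W$ and $\zeta_{W'}$ satisfies $\mathbb E\rho^2=1/(r-1)$. Threshold indicators of two jointly normal variables have covariance at most $|\rho|/4$. Therefore $\mathbb E(u-\hat u)^2\to0$.

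Every limit law of $\hat u$ or of $1-\hat u$ thus satisfies (4.6) with $\kappa=1$ and has mean $1/2$. Lemma A.3(i) completes the proof. ∎

## 6 Conclusions

When no observation is influential, the percentile interval at the level determined by $\kappa$ can undercover asymptotically only through median bias. Apart from bias, irregularity of the model can only raise its coverage, and the worst case is an ordinary average. This gives intervals that adapt to unknown rates, match the Wald interval in regular problems, and control false alarms when the model error is not negligible.

The exponent $1/8$ and the constant in the remainder have not been optimized. Assumption A concerns unseen observations as well as observed ones, so it must be justified from the model and cannot be certified by one sample.

## A General results

**LEMMA A.1.** *For every resampled statistic $f$ with values in $[0,1]$ and every data set, $\sum_i\Delta_i^2\le C$ and*

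$$\sum_i\Delta_i^2\le\kappa^2G(u)^2+C\big(\max_i|\Delta_i|+r^{-1/2}\big).$$

*Proof.* Fix the data and integrate out the seed, so that $f$ is a function of $W$. For bounded $h$ and $c\in\mathbb R^r$,

$$\mathrm{Var}^*\sum_ic_ih(W_i)\le8\|h\|_\infty^2\,|c|^2, \tag{A.1}$$

where $|c|$ is the Euclidean norm. For subsampling, $h(W_i)$ is affine in $W_i$, and the covariance matrix of $W$ has norm $m(r-m)/(r(r-1))\le1/2$. For Efron's bootstrap, changing one draw from $j$ to $j'$ changes the sum by at most $2\|h\|_\infty(|c_j|+|c_{j'}|)$. The Efron–Stein inequality then gives (A.1).

Let $\omega_i=1\{W_i=0\}$ and $q_r=\mathbb E^*\omega_i$. Then $q_r\Delta_i=\mathrm{Cov}^*(f,\omega_i)$, so

$$q_r|\Delta|^2=\mathrm{Cov}^*\Big(f,\sum_i\Delta_i\omega_i\Big). \tag{A.2}$$

By (A.1) and the Cauchy–Schwarz inequality, $|\Delta|\le C$.

Next, the $\omega_i$ are replaced by independent variables. Generate the resample from the first $m$ terms of a sequence of indices. The sequence is a uniform permutation for subsampling, and an infinite iid uniform sequence for Efron's bootstrap. Independently, let $K$ be Binomial$(r,t)$ in the first case and Poisson$(r)$ in the second. Let $\omega_i'$ indicate that $i$ is absent from the first $K$ terms. The $\omega_i'$ are iid Bernoulli$(q)$.

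By symmetry, $\mathbb E^*[\omega_i'\mid W]=\omega_i+h(W_i)$ for some function $h$. The indicators $\omega_i$ and $\omega_i'$ differ only if the first occurrence of $i$ lies between positions $K$ and $m$. Given $W$, this has probability at most $C\,\mathbb E|K-m|/r$. Hence $\|h\|_\infty\le Cr^{-1/2}$. With $S=\sum_i\Delta_i(\omega_i'-q)$, equations (A.1) and (A.2) give

$$q|\Delta|^2\le\mathbb E^*[fS]+Cr^{-1/2}.$$

The mean central limit theorem [13] states that a sum of independent centered variables $Y_i$, with total variance $s^2>0$, is within $\sum_i\mathbb E|Y_i|^3/s^2$ of $N(0,s^2)$ in the Wasserstein-1 distance. Here $|Y_i|\le|\Delta_i|$. So, on an extended probability space, there is a standard normal $N$ with

$$\mathbb E^*\Big|S-\sqrt{q(1-q)}\,|\Delta|\,N\Big|\le\max_i|\Delta_i|.$$

Since $0\le f\le1$ and $\mathbb E^*f=u$, the Neyman–Pearson lemma gives $\mathbb E^*[fN]\le\mathbb E[N\,1\{N>-z_u\}]=G(u)$. Therefore

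$$|\Delta|^2\le\kappa|\Delta|\,G(u)+C\big(\max_i|\Delta_i|+r^{-1/2}\big).$$

The inequality $2\kappa|\Delta|G(u)\le|\Delta|^2+\kappa^2G(u)^2$ finishes the proof. ∎

The next lemma is Bobkov's inequality [5] on an arbitrary product space, with a cubic remainder.

**LEMMA A.2.** *Let $g$ be a function of independent $R_1,\dots,R_r$ with values in $[\eta,1-\eta]$. Then, for an absolute constant $C$,*

$$G(\mathbb Eg)\le\mathbb E\sqrt{G(g)^2+\sum_i\mathrm{Var}_i\,g}+C\eta^{-2}\sum_i\mathbb E|g-\mathbb E_ig|^3.$$

*Proof.* First consider one variable. Let $A=G(\mathbb Eg)$, $v=\mathrm{Var}\,g$ and $\rho=\mathbb E|g-\mathbb Eg|^3$. On $[\eta,1-\eta]$, concavity gives $|G'|\le G/\eta$, so $|G'''|=|G'|/G^2\le2\eta^{-2}$. By Taylor's theorem,

$$\mathbb EG(g)\ge A-\frac v{2A}-C\eta^{-2}\rho.$$

The function $y\mapsto\sqrt{\max(y,0)^2+v}$ is non-decreasing and 1-Lipschitz. Its value at $y=A-v/(2A)$ is at least $A$. Indeed, if $y\ge0$ then $y^2+v\ge A^2$, and if $y<0$ then $v>2A^2$. Hence

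$$G(\mathbb Eg)\le\sqrt{(\mathbb EG(g))^2+\mathrm{Var}\,g}+C\eta^{-2}\rho. \tag{A.3}$$

In general, let $g_k=\mathbb E[g\mid R_1,\dots,R_k]$, and define the vector

$$Y_k=\big(G(g_k),\ \sqrt{\mathrm{Var}_1\,g_k},\ \dots,\ \sqrt{\mathrm{Var}_k\,g_k}\big).$$

Apply (A.3) to $g_k$ as a function of $R_k$. For $i<k$, Minkowski's inequality gives $\sqrt{\mathrm{Var}_i\,g_{k-1}}\le\mathbb E_k\sqrt{\mathrm{Var}_i\,g_k}$. The last coordinate of $Y_k$ does not depend on $R_k$. Together these facts yield

$$|Y_{k-1}|\le|\mathbb E_kY_k|+C\eta^{-2}\,\mathbb E_k|g_k-g_{k-1}|^3.$$

Use $|\mathbb E_kY_k|\le\mathbb E_k|Y_k|$, take expectations, and sum over $k$. Since $g_k-g_{k-1}=\mathbb E[g-\mathbb E_kg\mid R_1,\dots,R_k]$, Jensen's inequality gives the stated remainder. ∎

**LEMMA A.3.** *Let $\nu$ be a probability law on $[0,1]$ which satisfies (4.6) and has mean at least $1/2$.*

*(i) If $\kappa\ge1$, then $2\nu[0,a_\alpha]\le\alpha/(1-\alpha)$. For $\alpha=0.05$, $2\nu[0,a_\alpha]\le0.0503$.*

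*(ii) If $\kappa=1$, then $\int(1-s)^B\,d\nu(s)\le1/(B+1)$ for every integer $B\ge1$.*

*Proof.* (i) Let $\beta=\nu[0,a_\alpha]$. The condition on the mean forces $\beta<1$. We may assume $\beta>\alpha/2$, so that $c=z_\beta+z>0$.

For $s>a_\alpha$, (4.6) gives $\nu[0,s]\ge\Phi(z_s/\kappa+c)$. For $s\le a_\alpha$, we have $\Phi(z_s/\kappa+c)\le\beta$. Hence

$$\frac12\ge\int_0^1\nu[0,s]\,ds\ge\int_0^1\Phi(z_s/\kappa+c)\,ds-a_\alpha\beta=\Phi\Big(\frac c{\sqrt{1+\kappa^{-2}}}\Big)-a_\alpha\beta.$$

Since $\kappa\ge1$ and $a_\alpha\le\alpha/2$,

$$2\Phi(c/\sqrt2)-1\le\alpha\beta. \tag{A.4}$$

An interval of length $c$ has normal probability at most $2\Phi(c/2)-1$. Therefore $\beta-\alpha/2=\Phi(c-z)-\Phi(-z)\le\alpha\beta$, which is the first claim.

For $\alpha=0.05$, this gives $\beta\le0.0264$. Then (A.4) gives $c\le0.0024$, and so $\beta=\Phi(c-z)\le0.02515$.

(ii) Let $D(s)=\nu[0,s]-s$. By (4.6), $D(a)>0$ implies $D(b)>0$ for all $b\in(a,1)$. So there is $s_0\in[0,1]$ with $D\le0$ on $(0,s_0)$ and $D\ge0$ on $(s_0,1)$. The condition on the mean says that $\int_0^1D\le0$. Integrating by parts,

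$$\int(1-s)^B\,d\nu(s)-\frac1{B+1}=\int_0^1B(1-s)^{B-1}D(s)\,ds\le B(1-s_0)^{B-1}\int_0^1D(s)\,ds\le0.\qquad∎$$
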